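# Sequential sampling for functional estimation: exactly when a dense design makes Matérn Gaussian process regression consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential sampling method is often justified by showing that its points become dense, so that the posterior variance of a Gaussian process fitted to them vanishes. When the points are chosen from noisy responses, it is unclear whether the posterior mean then converges to the true function. In this paper, we settle this question for Matérn kernels with fixed hyperparameters and Gaussian noise. The posterior mean is consistent for every function in the reproducing kernel Hilbert space and every dense sequential design if and only if the domain is one-dimensional and the smoothness satisfies $\nu<1$. In that case, for every design and every $\nu$-Hölder function, the error is bounded with high probability by a constant times the posterior standard deviation raised to any fixed power below one, simultaneously at all locations and sample sizes. In every other case, there is a dense design under which the posterior mean is almost surely unbounded in $L^1$, even when the true function is zero. In two or more dimensions, a single design does this for every function in the Hilbert space.

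**KEYWORDS** adaptive sampling, consistency, Gaussian process, Hardy inequality, Matérn kernel

## 1 | INTRODUCTION

Surrogate models for expensive experiments are commonly built in two steps. A sampling rule chooses where to measure, and a Gaussian process (GP) is then fitted to the data. In *one-shot* sampling the locations are fixed in advance. In *sequential* sampling each location depends on the earlier responses. A recent example is the SIEVE method of Benevento et al.,<sup>1</sup> developed for engine calibration and robotic exploration. It selects points from distances and response differences, and fits the GP only once, at the end.

Separating the two steps is attractive if the estimator works whichever rule produced the data. The analysis in Ref. 1 follows this route. It argues that the design becomes dense, deduces that the posterior variance tends to zero, and interprets this as consistency. For a one-shot design and a function in the reproducing kernel Hilbert space (RKHS), the last step is valid, because the mean squared error is at most a constant times the posterior variance. For a sequential design, the weights of the estimator depend on the noise that they multiply, and that argument no longer applies.

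Three lines of work bear on this issue. First, if the function is itself drawn from the GP prior, martingale convergence applies to every sequential design.<sup>2</sup> This leaves open what happens for a given function, and the Matérn RKHS has prior probability zero. Second, self-normalized inequalities bound the error by the posterior standard deviation times a factor involving the square root of the information gain.<sup>3,4</sup> That factor grows without bound, so they do not give consistency for designs that fill the domain slowly. Vakili et al.<sup>5</sup> asked whether it can be reduced. Third, there are negative results. Lai and Wei<sup>6</sup> showed that least squares for a straight line can be inconsistent under a sequential design. Lattimore<sup>7</sup> showed in continuous time that the self-normalized bound cannot be improved in general. Hu and Simchi-Levi<sup>8</sup> proved a matching lower bound using a kernel with an added linear component, and left the Matérn kernel itself open.

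In this paper, we determine exactly which Matérn kernels are consistent under all dense sequential designs. With fixed hyperparameters and Gaussian noise, the answer depends on the dimension $d$ and the smoothness $\nu$ as follows.

| | $\nu<1$ | $\nu\ge1$ |
|---|---|---|
| $d=1$ | Uniformly consistent for every dense design and every $\nu$-Hölder function | For each function in the RKHS, some dense design diverges |
| $d\ge2$ | One dense design diverges for every function in the RKHS | One dense design diverges for every function in the RKHS |

The positive case is the harder one. It covers the Lipschitz functions considered in Ref. 1, and its error bound contains neither the information gain nor $\log n$. The proof splits the weights of the estimator into pieces of constant sign, with bounds that hold for all designs, and then controls the noise against all such pieces at once. The negative cases include the plane, where both case studies of Ref. 1 are set.

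Section 2 introduces the model. Section 3 presents the designs used in the negative cases and the idea behind them. Section 4 states the results, and Section 5 concludes. The main proofs are in Appendices A–C.

## 2 | PROBLEM SETTING

Let $D\subset\mathbb R^d$ be compact and convex with nonempty interior. We observe $y_i=f(x_i)+\epsilon_i$, where the $\epsilon_i$ are independent centered Gaussian variables with a common positive variance. After rescaling, this variance is 1. A *sequential design* chooses each $x_i\in D$ as a measurable function of the earlier observations, with repetitions allowed. It is *dense* if the fill distance $h_n=\sup_{x\in D}\min_{i\le n}|x-x_i|$ tends to zero almost surely.

The Matérn kernel $K$ with smoothness $\nu>0$ has Fourier transform
$$c_K(\kappa^2+|\omega|^2)^{-s},\qquad s=\nu+d/2,$$
where $c_K,\kappa>0$ are arbitrary and fixed. Its RKHS $H$ is the Sobolev space $H^s(\mathbb R^d)$ with an equivalent norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $K_x=K(\cdot-x)$. With $\mathbf K_n=(K(x_i-x_j))_{i,j\le n}$ and $\mathbf k_n(x)=(K(x-x_i))_{i\le n}$, the posterior mean and variance of the centered GP are
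$$\hat f_n(x)=\mathbf k_n(x)^\top(\mathbf K_n+I)^{-1}\mathbf y_n,\qquad \sigma_n^2(x)=K(0)-\mathbf k_n(x)^\top(\mathbf K_n+I)^{-1}\mathbf k_n(x).\tag{1}$$

Under the prior, the posterior mean predicts at least as well as the average of the observations within distance $r$. Hence
$$\sigma_n^2(x)\le 2\sup_{|z|\le r}\{K(0)-K(z)\}+\frac1{\#\{i\le n:|x_i-x|\le r\}}.\tag{2}$$
In particular, $\sup_D\sigma_n\to0$ for every dense design.

We call $K$ *universally consistent* if $\|\hat f_n-f\|_{L^1(D)}\to0$ in probability for every $f\in H$ and every dense sequential design. The letters $c,C$ denote positive constants that depend only on $K$, $D$ and the exponents fixed in each statement.

## 3 | PROPOSED SEQUENTIAL DESIGNS

The designs are motivated by two observations. First, a linear functional of $\hat f_n$ has the form $\sum_i g(x_i)y_i$, and the weight function $g$ almost vanishes at a heavily replicated point, which we call an *anchor*. If $g$ crosses zero there, the sign of the weight of a nearby observation depends on which side of the anchor it lies. Second, the anchor can be placed after that observation has been seen. Each weight can therefore be given the sign of its own noise.

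Heuristically, $N$ replicates at distance $\delta$ from an anchor contribute a bias of order $\delta\sqrt N$. For $\nu<1$, the roughness of the kernel limits the useful $N$ to about $\delta^{-2\nu}$. The contribution is then $\delta^{1-\nu}$, which is summable over geometric scales. To obtain divergence one needs either $\nu\ge1$ or a second dimension, in which many sites can be used at the same scale.

Both designs run in rounds. Fix a closed ball $B_0$ in the interior of $D$, and start with a large number $n_0$ of observations at its center. Round $\ell$ begins with $n_{\ell-1}$ observations and has three steps.

1. Observe once at each point of $n_{\ell-1}^{-1/d}\mathbb Z^d\cap D$ whose distance from $\partial D$ is at least $n_{\ell-1}^{-1/d}$. Let $k\le Cn_{\ell-1}$ be the number of observations so far.
2. Put $r=c\,n_{\ell-1}^{-1/d}$ and choose a ball $B(z^*,4r)\subset B_0$ containing no sampled point.
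3. Run Algorithm 1 or Algorithm 2 in this ball.

For small $c$, the ball in step 2 can be taken as the first empty member of a fixed list of more than $k$ disjoint balls. Moreover, all $k$ points are at distance at least $2r$ from $\partial D$. By convexity, step 1 makes the fill distance at most $Cn_{\ell-1}^{-1/d}$, so the design is dense. The round lengths will be deterministic.

---

**ALGORITHM 1** Bisection round ($d=1$, $\nu\ge1$).

**Initialization:** Fix integers $j_0<j_1$, specified in Appendix B, and set $z_{j_0}=z^*$.

**for** $j=j_0,\dots,j_1$:

- Take $N_j=\lceil 9^j/(j\log j)^2\rceil$ observations at $z_j$, with mean $\bar y_j$.
- Set $\theta_j=\operatorname{sign}(\bar y_j-f(z_j))$ and $z_{j+1}=z_j-\theta_j3^{-j}$.

**Anchoring:** Take $R=64\cdot9^{j_1}$ observations at $p=z_{j_1+1}$.

---

For the second algorithm, let $e_1,\dots,e_d$ be the coordinate vectors. Fix $\tau$ with $\max(1,\nu+\frac12)<\tau<\nu+1$, and put $m=\lceil\nu\rceil+1$. Let $(c_0,\dots,c_m)$ be the unit vector proportional to $\big((-1)^l\binom ml\big)_l$.

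---

**ALGORITHM 2** Two-stage round ($d\ge2$, any $\nu$).

**Initialization:** For a large constant $A$, set
$$a=r^A,\quad\delta=a^\tau,\quad N=\lceil a^{-2\nu}\rceil,\quad R=\lceil N/a\rceil,\quad J=\lfloor r/(2(m+1)a)\rfloor.$$
Define sites $z_{b,l}=z^*+((m+1)b+l)\,a\,e_1$ for $0\le b<J$ and $0\le l\le m$.

**Measurement:** Take $N$ observations at each site, with mean $\bar y_{b,l}$. Set $\theta_b=\operatorname{sign}\sum_l c_l\bar y_{b,l}$.

**Anchoring:** Take $R$ observations at each point $p_{b,l}=z_{b,l}-\delta\theta_bc_l\,e_d$.

---

*Remark 1.* Algorithm 1 is tailored to a given $f$. For $f=0$, it steps left after a positive mean and right after a negative one. It is a bisection version of the mechanism of Lai and Wei,<sup>6</sup> with batch sizes chosen to reach the endpoint $\nu=1$. Algorithm 2 does not use $f$. Accumulating bias over many nuisance directions, as it does, is also the theme of Ref. 7.

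## 4 | THEORETICAL ANALYSIS

In this section, we first describe the weights of the estimator, and then state the consistency and divergence results.

### 4.1 | Weights of the posterior mean

The following standard identities hold for every realized design.

**Lemma 1.** *For $u\in H$, let $g$ minimize $\mathcal J(w)=\|w-u\|^2+\sum_{i\le n}w(x_i)^2$ over $H$. Then*
$$g=u-\sum_ig(x_i)K_{x_i},\qquad \langle\hat f_n,u\rangle=\sum_ig(x_i)y_i,\tag{3}$$
$$\mathcal J(w)=\mathcal J(g)+\|w-g\|^2+\sum_i(w-g)(x_i)^2\quad\text{for all }w\in H.\tag{4}$$
*If $u=K_x$, then $\|g\|^2+\sum_ig(x_i)^2=g(x)=\sigma_n^2(x)$.*

*Proof.* The first identity is the first-order condition, and expanding the square gives (4). Evaluating the first identity at the design gives $(g(x_i))_i=(\mathbf K_n+I)^{-1}(u(x_i))_i$. With (1), this proves the second identity, and also $g(x)=\sigma_n^2(x)$ when $u=K_x$. Taking the inner product of the first identity with $g$ gives the remaining equality. □

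For $f\in H$, it follows that
$$\langle\hat f_n,u\rangle=\langle u-g,f\rangle+\sum_ig(x_i)\epsilon_i.\tag{5}$$

### 4.2 | Convergence results and consistency

Our main result is the following classification.

**Theorem 1.** *In the setting of Section 2, the Matérn kernel is universally consistent if and only if $d=1$ and $\nu<1$.*

It follows from Theorems 2–4. The positive part holds for a larger class than $H$.

**Assumption 1.** The function $f$ is $\nu$-Hölder, that is,
$$\|f\|_{C^\nu}=\sup_D|f|+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^\nu}<\infty.$$

For $\nu<1$, this holds for every Lipschitz function and, by Sobolev embedding, for every $f\in H$.

**Theorem 2.** *Let $d=1$, $0<\nu<1$ and $0<\gamma<1$. There is $C=C(K,D,\gamma)$ with the following property. For every sequential design, every $f$ satisfying Assumption 1 and every $\Lambda\ge1$, with probability at least $1-e^{-\Lambda}$,*
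$$|\hat f_n(x)-f(x)|\le C\big(\|f\|_{C^\nu}+\sqrt\Lambda\big)\,\sigma_n(x)^\gamma\qquad\text{for all }n\ge1\text{ and }x\in D.\tag{6}$$
*In particular, if the design is dense, then $\hat f_n\to f$ uniformly on $D$ almost surely.*

The proof is in Appendix A.

*Remark 2.* The exponent $\gamma=1$ is impossible, by the law of the iterated logarithm applied to repeated sampling at one point. Also, (2) gives $\sup_D\sigma_n\le Ch_n^{\nu/(2\nu+1)}$. Thus any sequential design with $h_n=O(1/n)$ attains the minimax exponent $\nu/(2\nu+1)$ for the Hölder class, up to an arbitrarily small loss.

### 4.3 | Divergence results

**Theorem 3.** *Let $d=1$, $\nu\ge1$ and $f\in H$. For suitable $j_0,j_1$ in each round, the dense design built from Algorithm 1 satisfies $\|\hat f_{n_\ell}-f\|_{L^1(D)}\to\infty$ almost surely, along a deterministic sequence $n_\ell$.*

**Theorem 4.** *Let $d\ge2$ and $\nu>0$. For large $A$, the design built from Algorithm 2 has $h_n\le Cn^{-c}$ for all $n$. For every $f\in H$, almost surely,*
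$$\|\hat f_{n_\ell}-f\|_{L^1(D)}\ge n_\ell^{\,c}\qquad\text{for all large }\ell.$$
*Neither the sampling rule nor the deterministic sequence $n_\ell$ depends on $f$.*

The proofs are in Appendices B and C. In both theorems the noise model is correct and the posterior variance tends to zero uniformly. Theorem 4 also shows that, for $d\ge2$, no band $\hat f_n\pm n^{o(1)}\sigma_n$ is valid for all sequential designs. We do not determine the best exponent $c$.

## 5 | CONCLUSIONS

We determined when a dense sequential design is enough to make Matérn GP regression consistent. On an interval with $\nu<1$, sampling and estimation can be separated completely, and the posterior standard deviation controls the error up to an arbitrarily small loss in the exponent. In every other case, a consistency proof must use more about the sampling rule than density or vanishing posterior variance.

The divergent designs were built to defeat the estimator. We make no claim that SIEVE or any other particular rule behaves like them. The analysis also keeps the hyperparameters fixed. Extending it to estimated hyperparameters, and finding checkable conditions on a sampling rule that restore (6) in higher dimensions, are natural next steps.

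## REFERENCES

1. Benevento A, Ahadi P, Gupta S, Pacella M, Paynabar K. Sequential sampling for functional estimation via SIEVE. *Qual Reliab Eng Int.* 2024;40:3253-3279.
2. Bect J, Bachoc F, Ginsbourger D. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli.* 2019;25(4A):2883-2919.
3. Abbasi-Yadkori Y, Pál D, Szepesvári C. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*; 2011:2312-2320.
4. Chowdhury SR, Gopalan A. On kernelized multi-armed bandits. *International Conference on Machine Learning*; 2017:844-853.
5. Vakili S, Scarlett J, Javidi T. Open problem: tight online confidence intervals for RKHS elements. *Conference on Learning Theory*; 2021.
6. Lai TL, Wei CZ. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann Stat.* 1982;10(1):154-166.
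7. Lattimore T. A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*; 2023:2095-2113.
8. Hu H, Simchi-Levi D. Tight sequential confidence intervals for online kernel regression. *arXiv preprint arXiv:2611.19772*; 2026.
9. Kato T. Schrödinger operators with singular potentials. *Israel J Math.* 1972;13:135-148.
10. Loss M, Sloane C. Hardy inequalities for fractional integrals on general domains. *J Funct Anal.* 2010;259:1369-1379.
11. Dyda B. Fractional Hardy inequality with a remainder term. *Colloq Math.* 2011;122:59-67.
12. Gelfand IM, Shilov GE. *Generalized Functions.* Vol 1. Academic Press; 1964.
13. Triebel H. *Theory of Function Spaces.* Birkhäuser; 1983.
14. Stein EM. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press; 1970.

## APPENDIX A: PROOF OF THEOREM 2

Here $d=1$, $0<\nu<1$ and $2s=2\nu+1$. After an affine change of variable, $D\subset[-1,1]$. Let $L=(-\Delta)^s$. For $s\ne1$ and $w$ smooth near $x$,
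$$Lw(x)=b_s\ \mathrm{f.p.}\!\int w(x+t)\,|t|^{-1-2s}\,dt,\qquad b_s=\frac{4^s\Gamma(s+1/2)}{\sqrt\pi\,\Gamma(-s)},\tag{A1}$$
whenever the integral converges absolutely away from $t=0$. The finite part f.p. is the constant term in the expansion of the integral over $|t|>\varepsilon$ as $\varepsilon\to0$.<sup>12</sup> Note that $b_s<0$ for $s<1$ and $b_s>0$ for $1<s<3/2$.

### A.1 | An inequality between the zeros of a function

Let $v$ be continuous with compact support, and let $\Omega=\{v\ne0\}$. On each component $(a,b)$ of $\Omega$ put
$$\rho(x)=\frac{(x-a)(b-x)}{b-a},$$
and put $\rho=0$ elsewhere. Then $\rho$ is 1-Lipschitz and $\frac12\operatorname{dist}(x,\Omega^c)\le\rho(x)\le\operatorname{dist}(x,\Omega^c)$.

The next lemma tests $Lv$ against the sign of $v$, as in Kato's inequality.<sup>9</sup> The weight and the use of inversion come from fractional Hardy inequalities on an interval,<sup>10,11</sup> which concern $s<1$. We also need $s>1$, where $L$ has no maximum principle.

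**Lemma A1.** *The following holds for every $\alpha<\nu$ sufficiently close to $\nu$. Suppose that $v$ is Hölder of order $\min(1,2\nu)$, that $\Omega$ has finitely many components, and that $Lv$ is a locally finite measure. Then*
$$c\int_\Omega|v|\,\rho^{\alpha-2s}\,dx\le\int\operatorname{sign}(v)\,\rho^\alpha\,d(Lv),$$
*where $c>0$ depends only on $\nu$ and $\alpha$.*

*Proof.* Take $\alpha>\max(0,2\nu-1)$ and set $\Psi=\operatorname{sign}(v)\rho^\alpha$. We first prove
$$\operatorname{sign}(v)\,L\Psi\ge c\,\rho^{\alpha-2s}\quad\text{on }\Omega.\tag{A2}$$
Fix a component $I=(a,b)$ and $x\in I$. We may assume $v>0$ on $I$. Put $p=(b-x)/(b-a)$ and $q=1-p$. If $s=1$, then
$$L\Psi(x)=\alpha\rho(x)^{\alpha-2}\{(1-\alpha)(p-q)^2+2pq\},$$
which proves (A2).

Suppose $s\ne1$. Define $z^{\langle\alpha\rangle}=z^\alpha$ for $z\ge0$ and $z^{\langle\alpha\rangle}=-\operatorname{sign}(b_s)|z|^\alpha$ for $z<0$. Let $P(y)=(y-a)(b-y)/(b-a)$ for all real $y$. On $I$ we have $\Psi=P^{\langle\alpha\rangle}$. Outside $I$,
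$$|\Psi(y)|\le\operatorname{dist}(y,I)^\alpha\le|P(y)|^\alpha.$$
Thus $b_s(\Psi-P^{\langle\alpha\rangle})\ge0$ everywhere. Since $P(x+\rho(x)t)=\rho(x)(1+pt)(1-qt)$, formula (A1) gives
$$L\Psi(x)\ge\rho(x)^{\alpha-2s}F(\alpha,p),\qquad F(\alpha,p)=b_s\ \mathrm{f.p.}\!\int\frac{[(1+pt)(1-qt)]^{\langle\alpha\rangle}}{|t|^{1+2s}}\,dt.$$

At $\alpha=\nu$, substitute $z=1/t$. The finite part becomes the constant term, as $T\to\infty$, of
$$\int_{-T}^T[(z+p)(z-q)]^{\langle\nu\rangle}\,dz.$$
Translating $z$ changes this integral by multiples of the powers $T^{2\nu-j}$, $j=0,1,\dots$, and by $o(1)$. None of these powers is constant, because $2\nu\notin\mathbb Z$. Since $p+q=1$, we conclude that $F(\nu,p)=F(\nu,1)$, which is the value of $L(y^{\langle\nu\rangle})$ at $y=1$. The Fourier transforms of $|y|^\nu$ and $\operatorname{sign}(y)|y|^\nu$ (Ref. 12) give
$$F(\nu,1)=4^s\,\frac{\Gamma(\frac{1+\nu}2)^2}{\Gamma(-\frac\nu2)^2}\quad(\nu<\tfrac12),\qquad F(\nu,1)=4^s\,\frac{\Gamma(1+\frac\nu2)^2}{\Gamma(\frac{1-\nu}2)^2}\quad(\nu>\tfrac12).$$
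Both values are positive. The second tends to zero as $\nu\uparrow1$, which is where the threshold enters.

The function $F$ is jointly continuous on $(0,\nu]\times[0,1]$. Indeed, the numerator is smooth in all variables for $|t|\le\frac12$, and the integrand is bounded by $Ct^{-2}$ elsewhere. Compactness of $[0,1]$ now proves (A2) for $\alpha$ close to $\nu$.

It remains to integrate by parts. Let $\Psi_\varepsilon=\Psi\,\vartheta(\rho/\varepsilon)$, where $\vartheta$ is smooth with values in $[0,1]$, vanishes near 0 and equals 1 on $[1,\infty)$. Then $\Psi_\varepsilon\in C_c^\infty$, so
$$\int\Psi_\varepsilon\,d(Lv)=\int v\,L\Psi_\varepsilon.$$
Uniformly in $\varepsilon$, we have $|\Psi_\varepsilon^{(j)}|\le C_j\rho^{\alpha-j}$ on $\Omega$ and $|\Psi_\varepsilon(y)|\le(\rho(x)+|x-y|)^\alpha$. Splitting (A1) at $|t|=\rho(x)/2$ gives $|L\Psi_\varepsilon|\le C\rho^{\alpha-2s}$ on $\Omega$. For $s=1$ this bound is immediate. Also, $L\Psi_\varepsilon\to L\Psi$ pointwise on $\Omega$.

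The function $|v|\rho^{\alpha-2s}$ is integrable, because there are finitely many components and $\min(1,2\nu)+\alpha-2s>-1$. Dominated convergence and (A2) finish the proof. □

From now on, fix such an $\alpha$ with $\gamma\nu\le\alpha<\nu$.

### A.2 | Splitting the weights into pieces of constant sign

Let $\mathcal B$ be the Besov space $B^{2s}_{1,\infty}(\mathbb R)$, with norm $\|U\|_1+\sup_{t\ne0}|t|^{-2s}\|\Delta_t^3U\|_1$, where $\Delta_t^3$ is the third difference. We use three standard facts.<sup>13</sup> First, multiplication by smooth cutoffs is bounded on $\mathcal B$. Second, for $\beta=\nu/2$ and $1/p=1-\beta$, the embedding $\mathcal B\subset B^{1+\beta}_{p,1}$ and Minkowski's inequality give
$$\|\mathcal DU\|_p\le C\|U\|_{\mathcal B},\qquad \mathcal DU(a):=\int\frac{|U'(a)-U'(b)|}{|a-b|^{1+\beta}}\,db.\tag{A3}$$
Third, for $\varphi\in C_c^\infty$ with $\nu$-Hölder seminorm $[\varphi]_\nu$,
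$$\Big|\int U\,L\varphi\Big|\le C\|U\|_{\mathcal B}\,[\varphi]_\nu.\tag{A4}$$
Indeed, frequency $2^j$ contributes at most $C\min(1,2^{2sj})2^{-\nu j}\|U\|_{\mathcal B}[\varphi]_\nu$, which is summable over $j\in\mathbb Z$.

Let $\mathcal Q$ be the family of dyadic intervals of length at most 8 that meet $[-3,3]$. For $Q\in\mathcal Q$ with center $x_Q$, let $2Q$ be its open concentric double, and put $\|G\|_Q=\|G(x_Q+|Q|\,\cdot)\|_{\mathcal B}$. Fix a smooth $\chi$ that equals 1 on $[-2,2]$, is positive on $(-3,3)$ and vanishes elsewhere.

**Lemma A2.** *Fix any points $x_1,\dots,x_n,x\in D$. Let $g$ be given by Lemma 1 with $u=K_x$, and put $\mu=\sum_i\delta_{x_i}$, $\lambda=\delta_x-g\mu$ and $\sigma=\sigma_n(x)$. Then*
$$L(\chi g)=c_K\lambda+\mathcal R,\qquad\|\mathcal R\|_2\le C\sigma.\tag{A5}$$
*Moreover, $\chi g=\sum G$ for a countable family of functions with $\sum|G|$ bounded. Each $G$ has constant sign and compact support in $2Q$ for some $Q=Q_G\in\mathcal Q$, and*
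$$\sum_G\Big(|Q|^\alpha\int|G|\,d\mu+|Q|^{\alpha-2\nu}\|G\|_Q\Big)\le C\sigma^{\alpha/\nu}.\tag{A6}$$

*Proof. Step 1: the equation.* Let $L_\kappa=(\kappa^2-\Delta)^s$. By (3), $g=K*\lambda$, so $L_\kappa g=c_K\lambda$. Let $\chi_1$ be a smooth cutoff equal to 1 on $[-1,1]$ and supported in $[-\frac32,\frac32]$. For $|y|\ge2$,
$$g^{(j)}(y)=\langle g,\chi_1K^{(j)}(y-\cdot)\rangle.$$
Away from zero, $K$ is smooth and its derivatives decay exponentially. Hence $\|(1-\chi)g\|_{H^3}\le C\|g\|$. The symbol of $L_\kappa-L$ is bounded by $C(1+|\omega|)^s$. Therefore
$$\mathcal R=-L_\kappa((1-\chi)g)-(L_\kappa-L)(\chi g)$$
has $L^2$ norm at most $C\|g\|\le C\sigma$. This proves (A5).

*Step 2: creating a zero at $x$.* Choose $C_0\ge K(0)$ with $2\{K(0)-K(z)\}\le C_0|z|^{2\nu}$. Define $r\in(0,1)$ by $C_0r^{2\nu}=\sigma^2/2$, and let $W=[x-r,x+r]$. By (2), $\mu(W)\le2/\sigma^2$. Lemma 1 and Cauchy–Schwarz then give
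$$\int_W|g|\,d\mu\le\sqrt2,\qquad g(x)\mu(W)\le2.\tag{A7}$$
Set
$$G_0(y)=\sigma^2\big(1-(y-x)^2/r^2\big)_+^4,\qquad v=\chi g-G_0=\chi(g-G_0).$$
Then $v(x)=0$, so the function $\rho$ associated with $v$ satisfies $\rho(y)\le|y-x|$.

The function $v$ meets the hypotheses of Lemma A1. Indeed, $K(z)=A_1(z)+|z|^{2\nu}A_2(z)$ with $A_1,A_2$ entire, which gives the Hölder condition. On either side of any point $y_0$, the function $g-G_0$ is a convergent series in the powers $|y-y_0|^j$ and $|y-y_0|^{2\nu+j}$. On a small punctured one-sided neighborhood it is therefore identically zero or has no zeros. By compactness, $\Omega=\{v\ne0\}$ has finitely many components.

*Step 3: a weighted bound.* At design points outside $W$ we have $v=g$. Thus
$$Lv=-c_K\,v\,\mathbf 1_{W^c}\,\mu+\mathcal E,\qquad \mathcal E=c_K(\delta_x-g\mathbf 1_W\mu)+\mathcal R-LG_0.$$
We claim that $\int\rho^\alpha\,d|\mathcal E|\le Cr^\alpha$. For the point masses, use (A7) and $\rho\le r$ on $W$. For $\mathcal R$, use (A5), $\sigma\le Cr^\nu$ and the bounded support of $\rho$. For the last term, scaling gives
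$$|LG_0(y)|\le Cr^{-1}(1+|y-x|/r)^{-1-2s},$$
and we use $\rho(y)\le|y-x|$.

In Lemma A1, the first term of $Lv$ contributes $-c_K\int_{W^c}|v|\rho^\alpha d\mu$, which we move to the left side. By (A7), also $\int_W|v|\rho^\alpha d\mu\le Cr^\alpha$. Consequently,
$$\int_\Omega|v|\rho^{\alpha-2s}dy+\int|v|\rho^\alpha\,d\mu+\int\rho^\alpha\,d|Lv|\le Cr^\alpha.\tag{A8}$$

*Step 4: localization.* Take a dyadic Whitney decomposition<sup>14</sup> of $\Omega$ with $4|Q|\le\operatorname{dist}(Q,\Omega^c)\le C|Q|$. Let $\chi_Q\ge0$ be a smooth partition of unity with compact supports in $2Q$ and $|\chi_Q^{(j)}|\le C_j|Q|^{-j}$. Our family consists of $G_0$ and the functions $G_Q=v\chi_Q$. Each has constant sign.

Attach $G_0$ to a dyadic interval containing $x$ with length in $[4r,8r)$. By (A7) and scaling, it contributes at most $Cr^\alpha$ to (A6). For the other pieces, $\rho\asymp|Q|$ on $Q^*=[x_Q-2|Q|,x_Q+2|Q|]$, and these intervals have bounded overlap. The first sum in (A6) is therefore bounded by (A8).

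For the second sum, let $\Phi$ be the fundamental solution $\text{const}\cdot|t|^{2\nu}$ of $L$, multiplied by a smooth cutoff that equals 1 near zero and is supported in $[-1,1]$. A direct estimate of third differences gives $\Phi\in\mathcal B$. Write $L\Phi=\delta_0-\Theta$. The function $\Theta$ is smooth. By (A1), it and its derivatives are $O((1+|t|)^{-1-2s})$, and for $s=1$ it has compact support.

Apply the identity $U=\Phi*LU+\Theta*U$ to $U(t)=v(x_Q+|Q|t)$. On $(-1,1)$, the first term involves $LU$ only on $[-2,2]$. Multiplying by the rescaled $\chi_Q$, we obtain
$$\|G_Q\|_Q\le C|Q|^{2\nu}\,|Lv|(Q^*)+C\int\frac{|Q|^{2s}\,|v(y)|}{(|Q|+|y-x_Q|)^{1+2s}}\,dy.$$
Multiply by $|Q|^{\alpha-2\nu}$ and sum over $Q$. The first terms total at most $C\int\rho^\alpha d|Lv|$. For the second terms, note that $\rho(z)+|z-y|\ge\frac12(\rho(y)+|z-y|)$. Hence, for $y\in\Omega$,
$$\sum_Q\frac{|Q|^{1+\alpha}}{(|Q|+|y-x_Q|)^{1+2s}}\le C\int(\rho(y)+|z-y|)^{\alpha-1-2s}dz\le C\rho(y)^{\alpha-2s}.$$
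Now (A8) and $r^\alpha\asymp\sigma^{\alpha/\nu}$ give (A6). □

### A.3 | Noise against functions of constant sign

**Lemma A3.** *Fix a sequential design, $Q\in\mathcal Q$ and $\eta>0$. There is a random variable $V$ with $\mathbb P(V>t)\le Ce^{-t/C}$ such that*
$$\Big|\sum_{i\le n}G(x_i)\epsilon_i\Big|\le\eta\sum_{i\le n}|G(x_i)|+\frac V\eta\,\|G\|_Q$$
*for all $n$ and all $G\in\mathcal B$ of constant sign with compact support in $2Q$. The constant $C$ depends only on $\nu$.*

*Proof.* Rescale so that $2Q=(-1,1)$. It suffices to bound the sum from above for $G\ge0$, and then to repeat the argument with $-\epsilon_i$. For $a,z\in(-1,1)$ let
$$S(a,z)=\sup_{n\ge0}\sum_{i\le n}(\epsilon_i-\eta)\,\mathbf 1\{x_i\text{ lies strictly between }a\text{ and }z\}.$$
For fixed $a,z$, the exponential of $2\eta$ times this sum is a martingale, because $x_i$ is chosen before $\epsilon_i$. The maximal inequality gives $\mathbb P(S(a,z)>t)\le e^{-2\eta t}$. Put
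$$Z(a)=\int_{-1}^1S(a,z)\,|z-a|^{\beta-1}dz.$$
By Minkowski's inequality, the random variable $\eta\|Z\|_{L^{1/\beta}(-1,1)}$ has $L^j(\mathbb P)$ norm at most $Cj$ for all $j\ge1/\beta$. It therefore has an exponential tail.

Split any interval $(a,b)$ at a point $z$ that is not a design point, and average over $z$. Since $(b-a)^{-1}\le(b-a)^{-\beta}|z-a|^{\beta-1}$, and likewise at $b$,
$$\sum_{i\le n:\ x_i\in(a,b)}(\epsilon_i-\eta)\le(b-a)^{-\beta}\{Z(a)+Z(b)\}.\tag{A9}$$

The function $G$ is absolutely continuous, since $2s>1$. For almost every $t>0$, the set $\{G=t\}$ is finite, and $G'$ exists and is nonzero at its points. Each such point is then an endpoint of exactly one component $(a,b)$ of $\{G>t\}$. As $\int_a^bG'=0$,
$$|G'(a)|(b-a)^{-\beta}\le(b-a)^{-1-\beta}\int_a^b|G'(a)-G'(z)|\,dz\le\mathcal DG(a),$$
and the same holds at $b$. Write $G=\int_0^\infty\mathbf 1\{G>t\}\,dt$ and apply (A9) to each component. The area formula gives
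$$\sum_{i\le n}G(x_i)(\epsilon_i-\eta)\le\int_0^\infty\sum_{a:\,G(a)=t}\frac{Z(a)\,\mathcal DG(a)}{|G'(a)|}\,dt\le\int_{-1}^1Z\,\mathcal DG.$$
Hölder's inequality and (A3) complete the proof. □

### A.4 | Completion of the proof

Apply Lemma A3 to every $Q\in\mathcal Q$ with $\eta_Q=\sqrt\Lambda\,|Q|^\alpha$. There are at most $C/h$ intervals of length $h$ in $\mathcal Q$. By a union bound, with probability at least $1-e^{-\Lambda}$,
$$V_Q\le C\Lambda\log(16/|Q|)\le C\Lambda|Q|^{2\alpha-2\nu}\quad\text{for all }Q\in\mathcal Q.$$
The second inequality uses $\alpha<\nu$. This event does not depend on $n$ or $x$.

On this event, fix $n$ and $x$, and apply Lemma A2 to the realized design. By (3),
$$\hat f_n(x)-f(x)=\sum_ig(x_i)\epsilon_i-\int f\,d\lambda.$$
Summing Lemma A3 over the pieces and using (A6) bounds the absolute value of the first term by $C\sqrt\Lambda\,\sigma^{\alpha/\nu}$.

For the second term, extend $f$ to a function supported in $[-2,2]$ with comparable Hölder norm. Mollification does not increase this norm and converges uniformly, so we may assume that $f\in C_c^\infty(-3,3)$. By (A5), the rescaled form of (A4), and (A6),
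$$c_K\Big|\int f\,d\lambda\Big|\le\sum_G\Big|\int G\,Lf\Big|+\|\mathcal R\|_2\|f\|_2\le C\|f\|_{C^\nu}\Big(\sum_G|Q|^{-\nu}\|G\|_Q+\sigma\Big)\le C\|f\|_{C^\nu}\sigma^{\alpha/\nu}.$$
Since $\sigma^2\le K(0)$ and $\alpha/\nu\ge\gamma$, this proves (6). Letting $\Lambda\to\infty$ and using (2) gives almost sure uniform convergence for dense designs. □

## APPENDIX B: PROOF OF THEOREM 3

Both divergence proofs use a functional that detects the slope of $\hat f_n$ near $z^*$ and is controlled by the $L^1(D)$ norm. We keep the notation $k,r,z^*$ of Section 3.

**Lemma B1.** *For any $d$ and $\nu$, there is $u\in H$ that vanishes at $x_1,\dots,x_k$, equals $(x-z^*)\cdot e_d$ on $B(z^*,r)$, and satisfies*
$$|\langle w,u\rangle|\le Cr^{-2s}\|w\|_{L^1(D)}\quad\text{for all }w\in H.$$

*Proof.* Let $u_0$ be $(x-z^*)\cdot e_d$ times a rescaled smooth cutoff that equals 1 on $B(z^*,2r)$ and is supported in $B(z^*,3r)$. Then $\|u_0\|\le Cr^{d/2-s}$. Put
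$$F=\bar B(z^*,2r)\cup\bigcup_{i\le k}\bar B(x_i,r).$$
Let $u_1$ be the orthogonal projection of $u_0$ onto the closed span of $\{K_x:x\in F\}$. Then $u_1=u_0$ on $F$.

Set $u=\varrho*u_1$, where $\varrho$ is an even smooth mollifier rescaled to have support in $B(0,r)$. This $u$ has the stated values. By translation invariance of the inner product,
$$\langle w,u\rangle=\int w\,\phi,\qquad\phi(y)=\langle\varrho(\cdot-y),u_1\rangle.$$
If $\operatorname{dist}(y,F)>r$, then $\varrho(\cdot-y)$ vanishes on $F$ and is orthogonal to $u_1$. So $\phi$ is supported in $D$. Finally, $|\phi|\le\|\varrho\|\,\|u_0\|\le Cr^{-d/2-s}r^{d/2-s}$. □

*Proof of Theorem 3.* For $\nu\ge1$, the kernel $K$ is Lipschitz. For $0<|t|\le\frac12$, its Fourier representation gives
$$|K'(x+t)-K'(x)|\le C\int\frac{|\omega|\min(1,|t\omega|)}{(1+\omega^2)^{3/2}}\,d\omega\le C|t|\log(1/|t|).\tag{B1}$$

Consider one round. Take $u$ from Lemma B1, and $g$ from Lemma 1 at the end of the round. For large $j_0$, all points of Algorithm 1 lie in $B(z^*,r)$. Since $z_j-p=\sum_{i=j}^{j_1}\theta_i3^{-i}$,
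$$\tfrac12\,3^{-j}\le\theta_j(z_j-p)\le\tfrac32\,3^{-j}.\tag{B2}$$

Let $\psi$ be a rescaled smooth cutoff equal to 1 on $B(z^*,r)$ and supported in $B(z^*,2r)$. The function $u-(p-z^*)\psi$ vanishes at $p$ and at $x_1,\dots,x_k$. Using it as a competitor gives
$$\mathcal J(g)\le E^2:=Cr^{-2s}9^{-j_0}+C\sum_{j\ge j_0}(j\log j)^{-2}.$$
Thus $E\to0$ as $j_0\to\infty$, uniformly in $j_1$ and the signs. Once $E\le1$, we have $|g(p)|\le R^{-1/2}=3^{-j_1}/8$.

Let $M$ be the Lipschitz constant of $g-u$, which is finite by (3). For some scalar $b$,
$$g-u=-\sum_{i\le k}g(x_i)K_{x_i}-\sum_jN_jg(z_j)(K_{z_j}-K_p)-bK_p.$$
The first sum has supremum norm and Lipschitz constant at most $C\sqrt k\,E$. By (B1) and (B2), the corresponding bound for the second sum is $CT$, where
$$T=\sum_jN_j|g(z_j)|\,j\,3^{-j}.$$
Evaluating at $p$ and using $\|g-u\|\le E$ gives $|b|\le C(\sqrt k\,E+T)$. Hence $M\le C(\sqrt k\,E+T)$.

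On the other hand, $|g(z_j)|\le2(1+M)3^{-j}$, and so
$$T\le C(1+M)\sum_{j\ge j_0}\frac1{j\log^2j}\le\frac{C(1+M)}{\log j_0}.$$
Choose $j_0$, depending only on $k$ and $r$, so large that these two inequalities force $M\le\frac12$. Then $g'\ge\frac12$ on $B(z^*,r)$, and (B2) gives $\theta_jg(z_j)\ge3^{-j}/8$.

The variables $\xi_j=\sqrt{N_j}(\bar y_j-f(z_j))$ are independent standard normals, and $\theta_j=\operatorname{sign}\xi_j$. Let $\xi'$ be the standardized mean error at $p$. By (5) and Cauchy–Schwarz,
$$\langle\hat f_{n_\ell},u\rangle\ge\frac18\sum_{j=j_0}^{j_1}\frac{|\xi_j|}{j\log j}-\|f\|-\Big(\sum_{i\le k}\epsilon_i^2\Big)^{1/2}-|\xi'|.$$
As $j_1\to\infty$, the first sum has diverging mean and bounded variance. The laws of the other terms do not depend on $j_1$. By Lemma B1, a deterministic choice of $j_1$ therefore gives $\|\hat f_{n_\ell}\|_{L^1(D)}\ge\ell$ with probability at least $1-2^{-\ell}$. The Borel–Cantelli lemma concludes the proof. □

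## APPENDIX C: PROOF OF THEOREM 4

We use the notation of Algorithm 2. The next lemma says that the contrasts nearly remove the signal, and that the anchors nearly determine a function at the sites.

**Lemma C1.** *For all $w\in H$ and all choices of signs,*
$$N\sum_b\Big(\sum_lc_lw(z_{b,l})\Big)^2\le C\|w\|^2,\qquad N\sum_{b,l}\{w(z_{b,l})-w(p_{b,l})\}^2\le Ca^{c}\|w\|^2.$$

*Proof.* By the trace theorem, the restriction $\tilde w$ of $w$ to the plane $z^*+\operatorname{span}(e_1,e_d)$ has $H^{\nu+1}(\mathbb R^2)$ norm at most $C\|w\|$. Let $T$ be a Fourier multiplier on this plane with bounded symbol $\mathfrak m$. Parseval's identity for Fourier series and Cauchy–Schwarz give
$$\sum_{j\in\mathbb Z}|T\tilde w(ja,0)|^2\le\frac Ca\|w\|^2\sup_{|\omega|\le\pi/a}\sum_{i\in\mathbb Z}\int\frac{|\mathfrak m(\omega_i,t)|^2\,dt}{(1+\omega_i^2+t^2)^{\nu+1}},\tag{C1}$$
where $\omega_i=\omega+2\pi i/a$. Note that $|\omega_i|\ge\pi|i|/a$.

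For the contrast, $|\mathfrak m(\omega,t)|\le C\min(1,a|\omega|)^m$, with $m\ge\nu+\frac12$. The $i$th integral is then at most $Ca^{2\nu+1}(1+|i|)^{-2\nu-1}$. Since $N\le2a^{-2\nu}$, this proves the first bound.

The displacements $p_{b,l}-z_{b,l}$ take at most $2(m+1)$ values, which we treat separately. For each of them, $|\mathfrak m(\omega,t)|\le2(\delta|t|)^\beta$ for every $\beta\in[0,1]$.

For $i\ne0$, take $\beta=\min(\nu,1)/2$. The $i$th integral is at most $C\delta^{2\beta}(|i|/a)^{2\beta-2\nu-1}$. These terms contribute at most $Ca^{2\nu}(\delta/a)^{2\beta}\|w\|^2$ to (C1).

For $i=0$, take $\beta$ with $(\nu+\frac12)/\tau<\beta<\min(1,\nu+\frac12)$, which the choice of $\tau$ permits. This term contributes at most $Ca^{2\tau\beta-1}\|w\|^2$. Both contributions are at most $Ca^{2\nu+c}\|w\|^2$. □

*Proof of Theorem 4.* Consider one round, with $u$ from Lemma B1 and $g$ from Lemma 1. Fix a smooth $\psi$ equal to 1 on $B(0,\frac14)$ and supported in $B(0,\frac12)$, and put
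$$v=\delta\sum_{b,l}\theta_bc_l\,\psi\big((\cdot-z_{b,l})/a\big).$$
The supports are disjoint and lie in $B(z^*,r)$. Computing the $L^2$ and $H^{\lceil s\rceil}$ norms and interpolating gives $\|v\|\le Ca^{-\nu}\delta\sqrt J$.

For small $a$ we have $\delta<a/4$. Then $u+v$ vanishes at all anchors and at $x_1,\dots,x_k$, and it equals $\delta\theta_bc_l$ at $z_{b,l}$. Therefore
$$\mathcal J(g)\le\mathcal J(u+v)\le E^2,\qquad E:=C\delta\sqrt{NJ}.$$
Put $w=g-u-v$. By (4), $\|w\|^2+R\sum w(p_{b,l})^2\le E^2$. Lemma C1 and $N/R\le a$ give
$$\Big(N\sum_{b,l}w(z_{b,l})^2\Big)^{1/2}\le Ca^cE.\tag{C2}$$

Let $\xi_{b,l}$ be the standardized mean errors at the sites, and let $\zeta_b=\sum_lc_l\xi_{b,l}$. The $\zeta_b$ are independent standard normals. We have $\theta_b=\operatorname{sign}(\zeta_b+t_b)$ with $t_b=\sqrt N\sum_lc_lf(z_{b,l})$, and hence $\theta_b\zeta_b\ge|\zeta_b|-2|t_b|$. By Lemma C1 and (C2), the sites contribute to (5) the amount
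$$\sqrt N\sum_{b,l}g(z_{b,l})\xi_{b,l}\ge\delta\sqrt N\Big(\sum_b|\zeta_b|-C\sqrt J\,\|f\|\Big)-Ca^cE\Big(\sum_{b,l}\xi_{b,l}^2\Big)^{1/2}.$$

There are three other terms in (5). The signal term is at most $E\|f\|$ in absolute value. The first $k$ observations contribute at most $E(\sum_{i\le k}\epsilon_i^2)^{1/2}$ in absolute value. Finally, $g$ is determined before the anchors are observed, so their contribution is conditionally a centered Gaussian with variance at most $E^2$.

Take $A$ large enough that $J/k\to\infty$ along the rounds. By Chebyshev's inequality, in all late rounds the following hold with probability at least $1-C/k$:
$$\sum_b|\zeta_b|\ge\frac J2,\qquad\sum_{b,l}\xi_{b,l}^2\le2(m+1)J,\qquad\sum_{i\le k}\epsilon_i^2\le2k,\qquad|\text{anchor contribution}|\le E\sqrt k.$$
The values of $k$ eventually at least double from one round to the next. By the Borel–Cantelli lemma, these events hold almost surely in all late rounds. In those rounds,
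$$\langle\hat f_{n_\ell},u\rangle\ge\delta\sqrt{NJ}\,\Big\{\big(\tfrac12-Ca^c\big)\sqrt J-C\big(\|f\|+\sqrt k\big)\Big\}\ge\tfrac14\,\delta\sqrt N\,J\ge c\,r\,a^{\tau-\nu-1}.$$

Recall that $a=r^A$ and $\tau<\nu+1$. For $A$ large, independently of $f$, Lemma B1 gives
$$\|\hat f_{n_\ell}\|_{L^1(D)}\ge c\,r^{2s+1-A(\nu+1-\tau)}\ge r^{-1}.$$
Since $r^{-1}\asymp n_{\ell-1}^{1/d}$ and $n_\ell=k+(m+1)J(N+R)\le n_{\ell-1}^{C}$, this is at least a fixed positive power of $n_\ell$. Subtracting $f$ changes the norm by a constant only.

From the end of step 1 in round $\ell$ to the end of step 1 in round $\ell+1$, we have $h_n\le Cn_{\ell-1}^{-1/d}$ and $n\le Cn_{\ell-1}^C$. Hence $h_n\le Cn^{-c}$ for all $n$. □
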